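# RANDOM SEARCH BY WILCOXON TOURNAMENTS

Claude

*Autonomous unpublished manuscript*

## §1. Tournaments in noisy optimization

When nothing is known about the noise, it is natural to compare probe points through ranks rather than averages. The idea goes back to Yakowitz and Fisher (1973). Devroye and Krzyżak (2002) gave it the form of a round robin: each of $n$ random probe points is observed $\lambda_n$ times, every pair plays a match, and the point with the most wins is selected. For matches decided by a Kolmogorov-Smirnov statistic, they proved almost sure convergence under any additive noise when $\lambda_n/\log n\to\infty$. They also suggested deciding matches by medians or by the Wilcoxon statistic.

Their condition ensures that every match between points of clearly different quality goes to the better point. But a tournament can produce the right winner despite many upsets. How many observations does it really need?

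We answer this for Wilcoxon matches. The exact condition is
$$\frac{\lambda_n}{\sqrt{\log n\,\log\log n}}\to\infty .\tag{1}$$
It gives almost sure convergence for every search problem if the noise has a log-Lipschitz density, and for every continuous noise if the minimum is attained with positive probability. It is necessary for Cauchy noise. If a Laplace variable is added to each observation, then (1) is necessary and sufficient for almost sure convergence over all search problems and all noise distributions. For convergence in probability, with continuous noise and an attained minimum, the threshold is $\sqrt{\log n}$.

## §2. Formulation of the problem

A search problem consists of a Borel function $Q$ and a probability measure $\mu$ on $\mathbb R^d$ such that $q_\mu=\operatorname{ess\,inf}Q(X)>-\infty$, where $X$ has law $\mu$. Let $F$ be the distribution function of $Q(X)-q_\mu$. The probe points $X_1,X_2,\dots$ are i.i.d. with law $\mu$, and the observations are
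$$Y_{ij}=Q(X_i)+\eta_{ij},\qquad i,j\ge1 .$$
The $\eta_{ij}$ are i.i.d. with distribution function $G$, independent of the probe points.

Let $\lambda_n$ be a nondecreasing sequence of positive integers. At time $n$, player $i\le n$ holds the sample $(Y_{ij})_{j\le\lambda_n}$. It **defeats** player $i'$ if $Y_{ij}<Y_{i'j'}$ for more than $\lambda_n^2/2$ pairs $(j,j')$. This count is the statistic of Wilcoxon (1945) and Mann and Whitney (1947). We let $X_n^*$ be the probe point of the player who defeats the most opponents, with ties broken by index.

## §3. Replication in random search: a brief survey

Devroye (1977) used Wilcoxon counts in a maximin rule, also under the condition $\lambda_n/\log n\to\infty$. With one observation per point, Devroye and Krzyżak (2002) showed that convergence for all search problems requires a left tail lighter than exponential. We know of no earlier result for tournaments under general noise between these extremes.

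For averages, Chia and Glynn (2013) study the balance between points and observations. Zhou and Jiang (2026) obtain almost sure convergence under subgaussian noise with about $k$ observations at the $k$-th point, and Zhou and Spall (2026) give rates for a related rule. Kiatsupaibul, Smith and Zabinsky (2018) replace replication by averaging over shrinking balls, which relies on regularity of $Q$. One can also save observations by barring most probe points from the competition. Our thresholds therefore describe the full tournament, and are not lower bounds for all algorithms.

A Wilcoxon match is the comparison used for intransitive dice (Conrey et al., 2016; Hązła et al., 2020). That literature mainly treats a few typical dice, whereas we need the best of very many.

## §4. Strong and weak convergence

We consider two assumptions.

(A) The noise has a positive density $g$, and $\log g$ is Lipschitz. The search problem is arbitrary.

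(B) $G$ is continuous and $F(0)>0$.

The Laplace, logistic, Cauchy and Student laws satisfy (A).

**THEOREM 1.** *Assume (A) or (B). If (1) holds, then $Q(X_n^*)\to q_\mu$ almost surely. If (1) fails, then almost sure convergence fails for Cauchy noise and some search problem in which $Q$ takes two values.*

**THEOREM 2.** *Assume (B). If $\lambda_n/\sqrt{\log n}\to\infty$, then $Q(X_n^*)\to q_\mu$ in probability. Otherwise, convergence in probability fails for Cauchy noise and $Q(X)$ uniform on $\{0,1\}$.*

**THEOREM 3.** *Add an independent Laplace variable of any fixed scale to each observation when it is made. Then $Q(X_n^*)\to q_\mu$ almost surely for all search problems and all noise distributions if and only if (1) holds.*

**EXAMPLE.** The choice of statistic matters. Let the smaller median win each match. Take Cauchy noise, $Q(X)$ uniform on $\{0,1\}$, and $\lambda_n=2m+1\le\log n/\log\log n$. A noise median falls below $G^{-1}(1/\log n)$ with probability at least $(\log n)^{-m-1}\ge n^{-1/2}/\log n$. So, with probability tending to one, the winning median is below $G^{-1}(1/\log n)+1$. In that region the density of a noise median, proportional to $G^m(1-G)^mg$, has logarithmic derivative $O(\lambda_n/\log n)=o(1)$. Conditioning on the medians and using Bayes' formula gives $\mathbb P\{Q(X_n^*)=1\}\to1/2$. $\square$

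Here is an informal explanation of the square root. When $\lambda_n\ll\log n$, the leading players are very lucky, and most of their observations lie far in the left tail, where a shift by $Q$ may be invisible. The cheapest way to be hard to beat is to spread this luck evenly on a logarithmic quantile scale, much as in the equilibrium of the General Lotto game (Bell and Cover, 1980; Hart, 2008). The spread covers a range of order $\log n/\lambda_n$ and extends up to the bulk of the noise. About $\lambda_n^2/\log n$ observations thus remain in the bulk, and these reveal $Q$.

## §5. The law of a lucky sample

In §5 and §6, fix $A\ge1$ and a 1-Lipschitz function $\varphi\ge0$ on $[0,1]$, not identically zero, with $\varphi(0)=\varphi(1)=0$. The integers $n$ and $\lambda$ are sufficiently large, $\lambda\le A\log n$, and
$$\omega=\lambda^2/\log n\le A\lambda .$$
The positive constants $c,C$ may change from line to line and depend only on $A$ and $\varphi$.

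A sample $U_1\le\dots\le U_\lambda$ in $[0,1]$ has spacings $p_k=U_{k+1}-U_k$, $0\le k\le\lambda$, where $U_0=0$ and $U_{\lambda+1}=1$. The number of sample points below an independent uniform variable has law $p$. The sample therefore fails to defeat an independent uniform sample with probability
$$\ell(p)=\mathbb P_p\{S_\lambda\le\lambda^2/2\},$$
where $S_m$ denotes a sum of $m$ independent variables with the indicated law. This probability is nondecreasing in each $U_j$.

For $0\le s\le1/2$, let $p^{(s)}$ be the spacings of the points $U_j+s\varphi(U_j)$, and put $\ell_s=\ell(p^{(s)})$. Then $|p^{(s)}_k/p_k-1|\le s$.

The spacings of a uniform sample have the uniform law $\nu$ on the simplex. For $\pi$ in the open simplex, define
$$M_\pi(\theta)=\sum_k\pi_ke^{\theta(k-\lambda/2)},\qquad \pi^\theta_k=\frac{\pi_ke^{\theta(k-\lambda/2)}}{M_\pi(\theta)},\qquad m(\pi)=\sum_k(k-\lambda/2)\pi_k .$$
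Let $b(\pi)$ be the minimizer of $M_\pi$, so that $m(\pi^{b(\pi)})=0$. Call $\pi$ **balanced** if $|b(\pi)|\le\lambda^{-3/2}$. The derivative of $m(\pi^\theta)$ is the variance of $\pi^\theta$, which is at most $\lambda^2/4$. Thus a balanced $\pi$ has $|m(\pi)|\le\sqrt\lambda/4$.

The next identity is the basis of the paper. Its proof uses log-ratio coordinates, as in Aitchison (1986).

**LEMMA 1.** *The measure*
$$\tfrac12\lambda^{3/2}\,1_{[\pi\text{ balanced}]}\,M_\pi(\theta)^{-\lambda-1}\,\nu(d\pi)\,d\theta$$
*is a probability measure, and under it $p=\pi^\theta$ has law $\nu$.*

**PROOF.** In the coordinates $\log(\pi_k/\pi_0)$, the map $\pi\mapsto\pi^\theta$ is a translation, and $\nu$ has density proportional to $\prod_k\pi_k$. The Jacobian with respect to $\nu$ is thus $\prod_k\pi_k^\theta/\pi_k=M_\pi(\theta)^{-\lambda-1}$. Since $b(\pi^\theta)+\theta=b(\pi)$, every measurable $f\ge0$ satisfies
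$$\int f(p)\,1_{[|b(p)+\theta|\le\lambda^{-3/2}]}\,\nu(dp)=\int f(\pi^\theta)\,1_{[\pi\text{ balanced}]}\,M_\pi(\theta)^{-\lambda-1}\,\nu(d\pi).$$
Integrate over $\theta$. $\square$

We represent a uniform sample in this way from now on.

Let $\rho=\rho(\pi)$ be the largest number in $(0,1]$ such that $\pi_\lambda\ge\rho^\lambda$, and $\pi_k\ge\rho/\lambda$ for all but at most $\lambda/8$ indices. Then $\pi$ has variance at least $c\rho\lambda^2$, and
$$M_\pi(\theta)\ge(\rho/8)\,e^{|\theta|\lambda/4}.\tag{2}$$
If $\pi'\ge a\pi$ with $a\le1$, then $\rho(\pi')\ge a\rho(\pi)$.

Under $\nu$, any $i\le\lambda$ coordinates have joint density at most $\lambda^i$. A union bound gives
$$\nu\{\rho<r\}\le(Cr)^{\lambda/8}.\tag{3}$$
Hence $\int\rho^{-170}d\nu\le C$, and $\nu\{\rho<\rho_0\}\le e^{-\lambda}$ for a constant $\rho_0>0$. Call $\pi$ **regular** if $\rho\ge\rho_0$. Call it **typical** if it is regular, balanced and $\sum\pi_k^2\le3/\lambda$.

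Under $\nu$ we may write $\pi_k=E_k/\Gamma$, where the $E_k$ are independent standard exponentials and $\Gamma=E_0+\dots+E_\lambda$. Then $\lambda\sum\pi_k^2\to2$ in probability, and $m(\pi)/\sqrt\lambda$ is asymptotically centered normal. By the variance bound, a regular $\pi$ is balanced once $|m(\pi)|\le c\sqrt\lambda$. Therefore
$$\nu\{\pi\text{ is typical}\}\ge c.\tag{4}$$

We measure luck by
$$z=\log M_\pi(\theta),\qquad \xi=(\lambda+1)(z-z_n),\qquad\text{where } z_n=\frac{\log(n/\sqrt\lambda)}{\lambda+1}.$$
As a function of $\theta$, $z$ is convex and vanishes at $0$. Let $\theta_0>0$ be the point where $\xi=-\frac12\log n$. For $\theta\ge\theta_0$ we have $z\ge(\log n)/(3\lambda)\ge c$, and by (2),
$$2z\le\theta\lambda\le Cz/\rho.\tag{5}$$
Convexity gives $c\rho\lambda\le z/\theta\le dz/d\theta\le\lambda/2$. Changing variables in Lemma 1, we obtain, for balanced $\pi$ and $\theta\ge\theta_0$,
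$$\tfrac12e^{-\xi}\,\nu(d\pi)\,d\xi\ \le\ n\,\mathbb P(d\pi,d\xi)\ \le\ C\rho^{-1}e^{-\xi}\,\nu(d\pi)\,d\xi.\tag{6}$$

Next we relate luck to losses. For $\theta>0$, put
$$\kappa(\theta)=\sum_{j\in\mathbb Z,\ j\le\lambda^2/2}e^{\theta(j-\lambda^2/2)}=\frac{e^{-\iota\theta/2}}{1-e^{-\theta}},$$
where $\iota$ is $0$ for even $\lambda$ and $1$ for odd $\lambda$. The following estimate is of the type of Bahadur and Ranga Rao (1960), but we need it uniformly in $\pi$.

**LEMMA 2.** *If $m(\pi)=0$ and $\theta>0$, then*
$$c\rho^{40}(1-e^{-\theta\lambda})\ \le\ \frac{\ell(\pi^\theta)}{\lambda^{-3/2}M_\pi(\theta)^{-\lambda}\kappa(\theta)}\ \le\ C\rho^{-1/2}\lambda\sum_k\pi_k^2 .$$

**PROOF.** We have
$$\ell(\pi^\theta)=M_\pi(\theta)^{-\lambda}\sum_{j\le\lambda^2/2}e^{\theta(j-\lambda^2/2)}\,\mathbb P_\pi\{S_\lambda=j\}.$$
Let $\sigma^2$ be the variance of $\pi$. The Berry-Esseen inequality holds with constant $1$ (van Beek, 1972). So the distribution function of $S_m$ is within $\lambda/(2\sigma\sqrt m)$ of the normal one with the same mean and variance. By this and the Cauchy-Schwarz inequality,
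$$\mathbb P_\pi\{S_\lambda=j\}\le\mathbb P_\pi\{j-2\lambda\le S_{\lambda-2}\le j\}\,\max_i\mathbb P_\pi\{S_2=i\}\le\frac{C\sqrt\lambda}{\sigma}\sum_k\pi_k^2 .$$
This gives the upper bound.

For the lower bound, let $m=\lambda-40$. Then $\mathbb P_\pi\{|S_m-m\lambda/2|\le4\lambda\}\ge\lambda^{-1/2}$. This follows from Chebyshev's inequality if $\sigma\sqrt m\le2\lambda$. Otherwise the normal approximation bounds the probability below by $0.9\lambda/(\sigma\sqrt m)$.

An integer $i\in[\lambda/2,3\lambda/2]$ has at least $\lambda/2$ representations $k+k'$ with $0\le k,k'\le\lambda$. At most $\lambda/4$ of them use an index of mass below $\rho/\lambda$. Thus $\mathbb P_\pi\{S_2=i\}\ge\rho^2/(4\lambda)$.

Now let $|j'-20\lambda|\le5\lambda$. Choose nineteen pair sums within $\lambda/160$ of $j'/20$, and let the twentieth make up the total. This shows that $\mathbb P_\pi\{S_{40}=j'\}\ge c\rho^{40}/\lambda$. Hence $\mathbb P_\pi\{S_\lambda=j\}\ge c\rho^{40}\lambda^{-3/2}$ whenever $|j-\lambda^2/2|\le\lambda$. Sum over these $j$. $\square$

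Define $\chi(\xi)=\lambda^{-3/2}e^{-\lambda z}\kappa(2z/\lambda)$ for $\xi\ge-\frac12\log n$. Since $|(\log\kappa)'(\theta)|\le\frac12+1/\theta$ and $\kappa(\theta)\ge e^{-\theta/2}/\theta$,
$$-2\le(\log\chi)'\le-\tfrac12,\qquad n\chi(0)\ge ce^{z_n/2}.\tag{7}$$

The effect of $\varphi$ on $p=\pi^\theta$ is measured by
$$w=\lambda\sum_{k=0}^\lambda\pi_k\frac{\varphi(U_{k+1})-\varphi(U_k)}{p_k}=\lambda(e^\theta-1)M_\pi(\theta)\sum_{j=1}^\lambda e^{-\theta(j-\lambda/2)}\varphi(U_j).\tag{8}$$
The second form follows by summation by parts. The two forms show that $0\le w\le\lambda$ when $\theta>0$.

**LEMMA 3.** *There is a constant $s_0>0$ such that the following hold.*

A. *For balanced $\pi$ and $\theta\ge\theta_0$, we have $\ell_0\ge c\rho^{42}\chi(\xi)$.*

B. *Let $\pi$ be balanced, $\theta\ge\theta_0$ and $s\le s_0$. If $\pi$ is regular, then $\ell_s\ge c\chi(\xi)e^{sw/4}$. If $\pi$ is typical, then $\ell_s\le C\chi(\xi)e^{sw}$.*

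C. *For any measurable set $\mathcal D$ and $0<a\le n^{1/8}$,*
$$n\,\mathbb P\{\ell_0\le a\chi(0),\ \pi\in\mathcal D\}\le C(a^{1/2}+a^2)\,\nu(\mathcal D)^{1/2}+n^{-2}.$$

**PROOF.** We treat A and B together, with $s=0$ in A. Put $N=1+sw/\lambda$, $\pi'_k=\pi_kp_k^{(s)}/(Np_k)$ and $b'=b(\pi')$. Then $\pi'$ is a probability vector, $\pi/3\le\pi'\le3\pi$, $(\pi')^\theta=p^{(s)}$ and $M_{\pi'}(\theta)=e^z/N$.

Summation by parts shows that $Nm(\pi')-m(\pi)$ is $s/\lambda$ times the second form in (8), with its $j$-th term multiplied by $j-\lambda/2-1/(1-e^{-\theta})$. This multiplier is $O(\lambda)$ by (5). So
$$|m(\pi')|\le C(\sqrt\lambda+sw).$$

In A, $|b'|\le\lambda^{-3/2}$. In B, all tilts of $\pi'$ by at most $1/\lambda$ have variance at least $c\lambda^2$, so that $|b'|\le C|m(\pi')|/\lambda^2$ if $s_0$ is small. In both cases, for small $s_0$,
$$|b'|\le\min(1/\lambda,\theta/2),\qquad \lambda|b'm(\pi')|\le C+Cs^2w\le C+sw/4 .$$

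Apply Lemma 2 to $(\pi')^{b'}$, whose entries are within a factor $9$ of those of $\pi$, with tilt $\theta-b'$. It compares $\ell_s$ with
$$\lambda^{-3/2}e^{-\lambda z}N^\lambda M_{\pi'}(b')^\lambda\,\kappa(\theta-b').$$
Here $e^{sw/2}\le N^\lambda\le e^{sw}$. By Jensen's inequality and minimality, $e^{b'm(\pi')}\le M_{\pi'}(b')\le1$. Also, $\kappa(\theta-b')$ is within a constant factor of $\kappa(\theta)$. Finally, $\pi_\lambda\ge\rho^\lambda$ gives $e^{-\theta/2}\ge\rho e^{-z/\lambda}$. Together with (5), this yields
$$c\rho^2\kappa(2z/\lambda)\le\kappa(\theta)\le\kappa(2z/\lambda).$$
Parts A and B follow.

For C, suppose that $\ell_0\le a\chi(0)$. If $\theta\ge\theta_0$, then A and (7) give $e^{-\xi}\le C(a^{1/2}+a^2)\rho^{-84}$. Integrating (6) and using the Cauchy-Schwarz inequality gives the first term.

If $\theta<\theta_0$, then, since $\ell(\pi^\theta)$ decreases in $\theta$,
$$\ell_0\ge\ell(\pi^{\theta_0})\ge c\rho^{42}n^{1/4}\chi(0).\tag{9}$$
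This forces $\rho\le Cn^{-1/336}$. For balanced $\pi$ we have $\min M_\pi\ge e^{-1/(4\lambda)}$, so (2) gives $\int M_\pi(\theta)^{-\lambda-1}d\theta\le C/(\rho\lambda)$. By Lemma 1 and (3), this case has probability at most $C\sqrt\lambda\,(Cn^{-1/336})^{\lambda/16}\le n^{-3}$. $\square$

## §6. The price of a shift

The **window** of $\pi$ is the set of $\theta\ge\theta_0$ with $|\xi|\le\lambda/(2A)$. Part B of the next lemma is needed only when $F(0)=0$. In that case every player has better opponents, and we must also bound the resulting handicap from above.

**LEMMA 4.**

A. *Let $\omega\ge C$ and $W=\omega$. Outside a set of $\nu$-measure $e^{-cW}$, $\pi$ is regular and $w\ge cW$ throughout the window.*

B. *Let $\omega\ge C\log\log n$. There is a number $W\in[\omega,C\lambda]$ for which the conclusion of A holds, and such that, outside a set of $\nu$-measure $o(1)$, $w\le CW$ throughout the window.*

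**PROOF.** We may assume that $\pi$ is regular. By (5), its window lies in a fixed interval $I=[c/\omega,C/\omega]\subset(0,1]$, and $\theta\lambda\ge c$ on $I$. Write $\pi_k=E_k/\Gamma$, and extend $(E_k)$ to an infinite i.i.d. sequence. Put
$$V_j=\log\Big((e^\theta-1)\sum_{k<j}E_ke^{\theta k}\Big),\qquad d_j=e^{V_j-\theta j}.$$
Then $\log U_j=V_j-V_{\lambda+1}$.

Let $H(v)=e^{-v}\varphi(e^v)$ for $v\le0$, and $H(v)=0$ for $v>0$. This function is 2-Lipschitz with values in $[0,1]$. Formula (8) becomes
$$w=\frac\lambda\Gamma\sum_{j=1}^\lambda d_jH(V_j-V_{\lambda+1})\ \ge\ \frac\lambda\Gamma\,d_{\lambda+1}\sum_{j=1}^\lambda\varphi(U_j).\tag{10}$$

We begin with A. Fix a small $\gamma>0$. By Chernoff's bound, except with probability $Ce^{-c\omega}$,
$$\Big|\sum_{k=j}^\lambda(E_k-1)\Big|\le\gamma(\lambda+1-j+\omega)\quad\text{for all }0\le j\le\lambda .$$
Summation by parts then shows that each sum $(e^\theta-1)\sum_{k=j}^\lambda E_ke^{-\theta(\lambda+1-k)}$ is within $C\gamma$ of its mean, uniformly over $\theta\in I$. Hence $d_{\lambda+1}\ge c$, $\Gamma\le C\lambda$, and
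$$U_j=\frac{e^{\theta j}-1}{e^{\theta(\lambda+1)}-1}+O(\gamma).$$
Consecutive values of this fraction differ by at most $C/\omega$. If $\gamma$ is small, at least $c\omega$ of the $U_j$ thus lie in a fixed interval on which $\varphi\ge c$. Now use (10).

For B, set
$$T=2z_n+2\log(1+z_n),\qquad \Lambda=1+\int_{-T}^0H(v)\,dv,\qquad W=\omega\Lambda .$$
Since $z_n\asymp\lambda/\omega$, we have $W\le C\lambda$. We may assume that $\lambda/2\le\Gamma\le2\lambda$, which fails with probability at most $e^{-c\lambda}$. The definitions give
$$2z=V_{\lambda+1}+\log d_{\lambda+1}+\theta-2\log\big((e^\theta-1)\Gamma\big).$$
Throughout the window, therefore,
$$V_{\lambda+1}=T-\log d_{\lambda+1}+O(1).\tag{11}$$

For fixed $\theta$, the $V_j$ are the jump times of a time-changed birth process. If $k(v)=\#\{j:V_j<v\}$, its intensity is $d(v)/(e^\theta-1)$, where $d(v)=e^{v-\theta k(v)}$. For a predictable $f$ with values in $[0,1]$, put
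$$J=\sum_jf(V_j),\qquad \bar J=\int f(v)\frac{d(v)}{e^\theta-1}\,dv .$$
The exponential supermartingales of a counting process (Brémaud, 1981) give $\mathbb Ee^{-J+(1-1/e)\bar J}\le1$ and $\mathbb Ee^{J-(e-1)\bar J}\le1$. Thus, for $a>0$,
$$\mathbb P\{J\le a/4,\ \bar J\ge a\}\le e^{-a/4},\qquad \mathbb P\{J\ge3a,\ \bar J\le a\}\le e^{-a}.\tag{12}$$

To use (12), we round $\theta$ to a grid of mesh $\lambda^{-2}$ in $I$. We then round $V_{\lambda+1}$ down to a multiple $r$ of $1/\lambda$. For $j\le\lambda+1$, the functions $V_j$ and $\log d_j$ are $C\lambda$-Lipschitz on $I$. So rounding changes each $H(V_j-V_{\lambda+1})$ by $O(1/\lambda)$, and each $d_j$ by a bounded factor. Points with $j>\lambda$ have $H(V_j-r)=0$. Only $|r|\le C\lambda$ will occur, so at most $C\lambda^4$ pairs $(\theta,r)$ are needed. This factor is negligible against $e^{-cW}$, because $\omega$ exceeds a large multiple of $\log\lambda$.

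Split the indices into consecutive blocks of length $\lceil\omega\rceil$. Call a block poor if the average of its $E_k$ is below $1/2$. This has probability at most $e^{-c\omega}$. There is a constant $d_0\in(0,1)$ such that $d_j\ge d_0$ for all $\theta\in I$ whenever $j$ lies in a block following one that is not poor.

*The lower bound.* By part A, we may assume that $\Lambda$ exceeds a large constant. We discard two events, each of probability at most $e^{-cW}$.

The first is that $d_{\lambda+1}>\Lambda$ for some $\theta\in I$. Its probability is bounded by Markov's inequality, since $d_{\lambda+1}\le(C/\omega)\sum_iE_{\lambda-i}e^{-ci/\omega}$ and
$$\mathbb E\exp\Big(\tfrac12\sum_iE_{\lambda-i}e^{-ci/\omega}\Big)\le e^{C\omega}.$$
The second is that at least $c'\Lambda$ of the blocks meeting $[0,\lambda]$ are poor, where $c'$ is a small constant. Its probability is at most $(\lambda e^{-c\omega})^{c'\Lambda}$.

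Off these events, (11) gives $r\ge T-\log\Lambda-C$. Thus $\int_0^rH(v-r)\,dv\ge\Lambda/2$. Also $r\le\theta(\lambda+1)+\log\Lambda+1\le C\lambda$.

Suppose that $0<v\le r$ and $d(v)<d_0$. Then $j=\lceil(v-\log d_0)/\theta\rceil$ satisfies $1\le j\le k(v)\le\lambda$. Hence $V_j<v\le\theta j+\log d_0$, that is, $d_j<d_0$. Each $j$ accounts for an interval of $v$'s of length $\theta$. So the set of such $v$ has measure at most
$$\theta\,\#\{j\le\lambda:d_j<d_0\}\le C(1+c'\Lambda)\le\Lambda/4 .$$

Take $f(v)=1_{[v>0,\ d(v)\ge d_0]}H(v-r)$. We have shown that $\bar J\ge cW$. Since $d(V_j)=e^\theta d_j$, formula (10) gives $w\ge cJ-C$. The first inequality in (12), summed over the grid, proves the lower bound.

*The upper bound.* If $\lambda\le2\lceil\omega\rceil$, then $w\le\lambda\le CW$. Otherwise, note that with probability $1-o(1)$, all blocks meeting $[0,\lambda]$ have averages in $[1/2,2]$. Then $d_j\le C$ for $j\le\lambda+1$, and $d_{\lambda+1}\ge d_0$. Consequently $r=T+O(1)$, and $d(v)\le\min(C,e^v)$ for $v\le r$.

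With $f(v)=H(v-r)$, we get $\bar J\le CW$ and $w\le C(J+1)$. Apply the second inequality in (12) over the grid. $\square$

**LEMMA 5.** *Fix $0<s\le s_0$, and let constants depend on $s$ as well. If $\omega\ge C$, there is a number $x\ge(\log n)^2/n$ such that*
$$n\,\mathbb P\{\ell_0\le x\}\ge e^{c\omega},\qquad n\,\mathbb P\{\ell_s\le e^{c\omega}x\}\le e^{-c\omega}.$$
*There is also a constant $\delta>0$ such that, if $\omega\ge C\log\log n$, then $x$ can be chosen so that this holds with $\ell_\delta$ in place of $\ell_0$.*

**PROOF.** Take $W$ from Lemma 4A for the first statement, and from Lemma 4B for the second. Let $a=\gamma W$, where $\gamma$ is a small constant, and put $x=e^a\chi(0)$. Since $W\le C\lambda\le C\log n$, we may assume that $e^{2a}\le n^{1/8}$. As $z_n^2\omega\asymp\log n$, (7) gives $nx\ge ce^{z_n/2+\gamma\omega}\ge(\log n)^2$.

Consider the event $\ell_s\le e^{2a}\chi(0)$. Since $\ell_s\ge\ell_0$, Lemma 3C shows that the exceptional set for the lower bound in Lemma 4 contributes at most $Ce^{4a-cW}+n^{-2}$ to $n$ times its probability.

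Off that set, (9) excludes $\theta<\theta_0$. Lemma 3A gives $\xi\ge-4a-C\ge-\lambda/(2A)$. Either $\xi>\lambda/(2A)$, or $\theta$ is in the window, in which case Lemma 3B gives $\chi(\xi)\le Ce^{2a-cW}\chi(0)$. In both cases $\xi\ge cW-C$ if $\gamma$ is small. By (6), this part contributes at most $Ce^{-cW}$. The second inequality of the lemma follows.

For the first inequality, take $\pi$ typical and $\xi\in[-a/8,1-a/8]$. Then $\ell_0\le Ce^{a/4}\chi(0)\le x$. By (4) and (6), this event has probability at least $ce^{a/8}/n$.

For the second statement, require also that $w\le CW$ throughout the window. This removes a set of $\nu$-measure $o(1)$. Lemma 3B gives $\ell_\delta\le Ce^{a/4+C\delta W}\chi(0)\le x$ if $\delta$ is a small enough constant. $\square$

## §7. Sufficiency

Assume without loss of generality that $q_\mu=0$, and let $G$ be continuous. For $y\in\mathbb R^\lambda$, write $\ell(y)$ for $\ell$ evaluated at the spacings of the points $G(y_j)$. The sample $y$ fails to defeat a random player with probability
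$$L(y)=\mathbb E\,\ell(y-Q(X)),$$
where scalars are added coordinatewise. A generic noise vector is denoted by $\eta$. The points $G(\eta_j)$ form a uniform sample.

**LEMMA 6.** *Fix $x>0$ and $n\ge2$. Except with probability $ne^{-nx/3}$, if some player has $L\le x$, then the winner has $L<8x$.*

**PROOF.** Given a player's sample, the number of opponents it fails to defeat is binomial $(n-1,L)$. By Chernoff's bound, this number exceeds $2nx$ with probability at most $e^{-nx/3}$ when $L\le x$. It is at most $2nx$ with probability at most $e^{-nx/2}$ when $L\ge8x$. Sum over the players. $\square$

**PROOF OF SUFFICIENCY IN THEOREMS 1–3.** Fix $\epsilon>0$. For two independent noise values, put $\Delta=\mathbb P\{\eta_1<\eta_2+\epsilon\}-1/2>0$, and let $A=4/\Delta^2$. For $2^r\le n<2^{r+1}$ with $r\ge1$, we distinguish two cases.

Suppose first that $\lambda_n>A\log2^r$. Here we argue as Devroye and Krzyżak did. By Hoeffding's (1963) inequality for two-sample U-statistics, a player fails to defeat one whose $Q$-value is larger by at least $\epsilon$ with probability at most $e^{-2\lambda_n\Delta^2}\le n^{-4}$. Except with probability $n^{-2}+(1-F(\epsilon))^n$, no such failure occurs and some player has $Q\le\epsilon$. That player defeats everyone with $Q>2\epsilon$, while a player with $Q>3\epsilon$ can defeat only others in that group. So $Q(X_n^*)\le3\epsilon$, and the exceptional probabilities are summable.

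Suppose next that $\lambda=\lambda_n\le A\log2^r$. We choose $\varphi$ and $s\in(0,s_0]$ such that, for all $t$,
$$G(t+\epsilon)\ge G(t)+s\varphi(G(t)).\tag{13}$$

Under (B), pick $t_1<t_2\le t_1+\epsilon$ with $G(t_1)<G(t_2)$. Let $\varphi$ be the distance to the complement of $(G(t_1),G(t_2))$. Then (13) holds with $s=s_0$. Put $\epsilon'=0$.

Under (A), let $K$ be the Lipschitz constant of $\log g$, and take $\varphi=g(G^{-1})/K$. This function is 1-Lipschitz and vanishes at $0$ and $1$. For $h>0$,
$$(1-e^{-Kh})\,\varphi(G(t))\le G(t+h)-G(t)\le(e^{Kh}-1)\,\varphi(G(t)).$$
So (13) holds for small $s$. Choose $\epsilon'>0$ with $e^{K\epsilon'}-1=\delta$, where $\delta$ comes from Lemma 5.

In both cases $F(\epsilon')>0$. A player with $Q\le\epsilon'$ has $L\le\ell(\eta+\epsilon')$. This equals $\ell_0$ under (B), and is at most $\ell_\delta$ under (A). A player with $Q>2\epsilon$ has
$$L\ge F(\epsilon)\,\ell(\eta+\epsilon)\ge F(\epsilon)\,\ell_s .$$

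Apply Lemma 5 with $2^r$ in place of $n$, so that $\omega=\lambda^2/\log2^r$. Let $\mathcal E(r,\lambda)$ be the event that none of the first $2^r$ players has $L\le x$, or that one of the first $2^{r+1}$ players has $Q>2\epsilon$ and $L<8x$. Once $F(\epsilon)e^{c\omega}\ge8$,
$$\mathbb P\{\mathcal E(r,\lambda)\}\le\exp\big(-F(\epsilon')e^{c\omega}\big)+2e^{-c\omega}.$$
Off $\mathcal E(r,\lambda_n)$ and the exceptional event of Lemma 6, we have $Q(X_n^*)\le2\epsilon$. The probabilities from Lemma 6 are summable in $n$, since $nx\ge(\log2^r)^2$.

If $\lambda_n^2/\log n\to\infty$, then $\omega\to\infty$, which proves the positive part of Theorem 2.

Under (1), $\omega/\log r\to\infty$, so $\mathbb P\{\mathcal E(r,\lambda_n)\}\le r^{-3}$ for large $r$. At most $Ar$ values of $\lambda$ occur for each $r$. The Borel-Cantelli lemma now proves the positive part of Theorem 1.

In Theorem 3, the total noise has density $\mathbb E\,(K/2)e^{-K|t-\eta_1|}$ for some $K>0$. Its logarithm is $K$-Lipschitz whatever the law of $\eta_1$, so (A) holds. $\square$

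## §8. Necessity

Let $g$ be the Cauchy density, or its convolution with a Laplace density. In either case $g(t)\asymp(1+|t|)^{-2}$ and $|g'(t)|\le C(1+|t|)^{-3}$. Hence
$$g(t-s)/g(t)\ge e^{-CsG(t)},\qquad 0<s\le1.\tag{14}$$
In this section $A=1$, and constants depend only on $g$.

**LEMMA 7.** *If $n$ and $\lambda$ are large and $\lambda\le(\log n)^{2/3}$, then there is a number $x\ge(\log n)^2/n$ such that, for all $0<s\le1$,*
$$n\,\mathbb P\{\ell(\eta)<16x\}\le1/4,\qquad n\,\mathbb P\{\ell(\eta+s)\le x\}\ge ce^{-Cs\omega}.$$

**PROOF.** Take $x=\gamma\chi(0)$ with a small constant $\gamma$. Then (7) gives the bound on $x$, and Lemma 3C gives the first inequality. By (14),
$$\mathbb P\{\ell(\eta+s)\le x\}\ge\mathbb E\Big\{1_{[\ell_0\le x]}\,e^{-Cs\sum_jU_j}\Big\}.$$

Consider the typical $\pi=(E_k/\Gamma)$ for which all running averages of $E_\lambda,E_{\lambda-1},\dots,E_0$ lie in $[1/B,B]$. By (4) and the strong law of large numbers, they have $\nu$-measure at least $c$ if $B$ is a large constant. For such $\pi$, use $ie^{-\theta i}\le(2/\theta)e^{-\theta i/2}$ and summation by parts to get
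$$\sum_jU_j=\frac{\sum_{i=0}^\lambda iE_{\lambda-i}e^{-\theta i}}{\sum_{i=0}^\lambda E_{\lambda-i}e^{-\theta i}}\le\frac{4B^2}\theta\le C\omega\qquad(\theta\ge\theta_0).$$
By Lemma 3B, there is a constant $\xi_1$ such that $\ell_0\le x$ for these $\pi$ when $\xi\ge\xi_1$. Integrate the lower bound in (6). $\square$

**PROOF OF NECESSITY IN THEOREMS 1–3.** Let $Q(X)$ be uniform on $\{0,s\}$. Call a player good if $Q=0$, and bad if $Q=s$.

If $\lambda_n$ is bounded, take $s=1$. Given all observations, the odds that the winner is bad are at least $e^{-C\lambda_n}$, by (14). So even convergence in probability fails. We may thus assume that $\lambda_n\to\infty$.

Consider those $n$ for which Lemma 7 applies with $\lambda=\lambda_n$. A good player has $L\ge\ell(\eta)/2$, and a bad player has $L\le\ell(\eta+s)$. Let $\mathcal A_n$ be the event that some bad player with index in $(n/2,n]$ has $\ell(\eta+s)\le x$. Let $\mathcal B_n$ be the event that all good players with index at most $n$ have $\ell(\eta)\ge16x$. On $\mathcal A_n\cap\mathcal B_n$ the winner is bad, apart from the exceptional events of Lemma 6, whose probabilities are summable.

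Let $\mathcal F$ be generated by all $Q$-values and by the noise of all bad players. Then $\mathcal A_n\in\mathcal F$, and Lemma 7 gives
$$\mathbb P\{\mathcal A_n\}\ge ce^{-Cs\lambda_n^2/\log n},\qquad \mathbb P\{\mathcal B_n\mid\mathcal F\}\ge3/4 .$$

If $\lambda_n^2/\log n$ is bounded along a subsequence, take $s=1$. The winner is then bad with probability bounded away from zero along that subsequence. This completes the proof of Theorem 2.

Finally, suppose that $\lambda_N^2\le D\log N\log\log N$ for a constant $D$ and infinitely many $N$. For large such $N$ and every $n=2^r\in[\sqrt N,N]$, monotonicity gives $\lambda_n^2/\log n\le3D\log r$, and Lemma 7 applies. Choose $s$ so small that $\mathbb P\{\mathcal A_{2^r}\}\ge cr^{-1/2}$ for these $r$.

Each $N$ contributes at least $c\sqrt{\log N}$ to the sum of these probabilities, so the sum diverges. The events $\mathcal A_{2^r}$ involve disjoint sets of players and are independent. Thus infinitely many of them occur, almost surely. By the reverse Fatou lemma, applied conditionally on $\mathcal F$, the events $\mathcal A_{2^r}\cap\mathcal B_{2^r}$ occur infinitely often with probability at least $3/4$. With at least this probability, $Q(X_n^*)=s$ infinitely often. This completes the proofs of Theorems 1 and 3. $\square$

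## §9. Remaining questions

We have not shown that Theorem 2 holds under (A), because the union bounds in Lemma 4B need $\omega\ge C\log\log n$. Nor do we know whether the added Laplace noise in Theorem 3 can be omitted. Without it, our results do not cover noise with atoms, or normal noise when $F(0)=0$.

The threshold for Kolmogorov-Smirnov matches also remains open. Our method does not reach it. It depends on the fact that a power of the Chernoff bound for a Wilcoxon match is the Jacobian in Lemma 1.

## §10. References

J. Aitchison, *The Statistical Analysis of Compositional Data*, Chapman and Hall, London, 1986.

R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Annals of Mathematical Statistics*, vol. 31, pp. 1015–1027, 1960.

R. M. Bell and T. M. Cover, "Competitive optimality of logarithmic investment," *Mathematics of Operations Research*, vol. 5, pp. 161–166, 1980.

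P. Brémaud, *Point Processes and Queues: Martingale Dynamics*, Springer-Verlag, New York, 1981.

Y. L. Chia and P. W. Glynn, "Limit theorems for simulation-based optimization via random search," *ACM Transactions on Modeling and Computer Simulation*, vol. 23, article 16, 2013.

B. Conrey, J. Gabbard, K. Grant, A. Liu, and K. E. Morrison, "Intransitive dice," *Mathematics Magazine*, vol. 89, pp. 133–143, 2016.

L. Devroye, "An expanding automaton for use in stochastic optimization," *Journal of Cybernetics and Information Science*, vol. 1, pp. 82–94, 1977.

L. Devroye and A. Krzyżak, "Random search under additive noise," in: *Modeling Uncertainty* (edited by M. Dror, P. L'Ecuyer and F. Szidarovszky), pp. 383–417, Kluwer, Boston, 2002.

S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, pp. 441–460, 2008.

J. Hązła, E. Mossel, N. Ross, and G. Zheng, "The probability of intransitivity in dice and close elections," *Probability Theory and Related Fields*, vol. 178, pp. 951–1009, 2020.

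W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

S. Kiatsupaibul, R. L. Smith, and Z. B. Zabinsky, "Single observation adaptive search for continuous simulation optimization," *Operations Research*, vol. 66, pp. 1713–1727, 2018.

H. B. Mann and D. R. Whitney, "On a test of whether one of two random variables is stochastically larger than the other," *Annals of Mathematical Statistics*, vol. 18, pp. 50–60, 1947.

P. van Beek, "An application of Fourier methods to the problem of sharpening the Berry-Esseen inequality," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 23, pp. 187–196, 1972.

F. Wilcoxon, "Individual comparisons by ranking methods," *Biometrics Bulletin*, vol. 1, pp. 80–83, 1945.

S. J. Yakowitz and L. Fisher, "On sequential search for the maximum of an unknown function," *Journal of Mathematical Analysis and Applications*, vol. 41, pp. 234–259, 1973.

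Z. Zhou and X. Jiang, "Blind random search with noisy loss measurements: averaging, thresholding, and almost sure convergence," arXiv:2609.04636, 2026.

Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: almost sure convergence and convergence rates," arXiv:2610.33302, 2026.
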